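# A characterization of the nondegenerate solutions of generalized absolute value equations that are locally attainable by modified Newton-type iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Newton-type (MN) iteration method of Wang, Cao and Chen, and its inexact (IMN) version due to Yu, Chen and Han, solve the generalized absolute value equations (GAVE) $Ax-B|x|=b$ with the help of a positive semi-definite matrix $\Omega$. For a solution without zero components, we determine exactly when some such $\Omega$, not necessarily symmetric, makes the IMN iteration locally convergent for a small positive tolerance. The criterion is a determinant and quadratic form test if the Jacobian at the solution is nonsymmetric, and a trace test if it is symmetric. In the symmetric case we also find the infimum of the local convergence factor in closed form. As an application, we exhibit a $3\times3$ GAVE, uniquely solvable for every right-hand side, with a positive solution at which no positive semi-definite $\Omega$ gives local convergence. No such example exists if $B=I$ or $n\le2$.

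**2000 Mathematics Subject Classification.** 65F10, 65H10, 15A18, 90C33

**Keywords.** Generalized absolute value equations; Inexact modified Newton-type method; Local convergence; Optimal parameter matrix; Matrix pencil.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we consider the generalized absolute value equations (GAVE)

$$F(x):=Ax-B|x|-b=0,\tag{1.1}$$

where $|x|$ is taken componentwise. The choice $B=I$ gives the absolute value equations (AVE). Both are closely related to the linear complementarity problem (LCP) [11].

Research on (1.1) concerns solvability and iteration methods. On the first subject, it is known that (1.1) has a unique solution for every $b$ if and only if

$$A+B\Delta\ \text{ is nonsingular for every diagonal }\Delta\text{ with entries in }[-1,1];\tag{1.2}$$

see [16]. On the second, Wang, Cao and Chen [15] added a positive semi-definite matrix $\Omega$ to the Picard iteration [14] and obtained the modified Newton-type (MN) iteration method. Yu, Chen and Han [17] introduced its inexact (IMN) version and left the choice of $\Omega$ for further study. Matrix splitting extensions appear in [18, 20], and a recent randomized method in [3]. The analyses of MN-type methods in these papers give sufficient conditions on a given $\Omega$. They do not tell whether a suitable $\Omega$ exists when those conditions fail.

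Our starting point is Example 4.2 of [17], where both methods are run on indefinite LCPs built around a prescribed solution. These equations can have several solutions, which suggests the following question: *which solutions can be made locally attracting by a positive semi-definite $\Omega$?* We call them attainable.

We answer this question for every solution $x^*$ without zero components. Put

$$D=\operatorname{diag}(\operatorname{sign}(x^*)),\qquad J=A-BD,\qquad H=A+BD.\tag{1.3}$$

Attainability requires the Jacobian $J$ to be nonsingular. For nonsingular $J$ we prove the following.

1. If $J$ is nonsymmetric, then $x^*$ is attainable if and only if $\det J>0$, or some vector $u$ satisfies both $u^\top Ju<0$ and $u^\top Hu<0$ (Theorem 3.1).
2. If $J$ is symmetric with $q$ negative eigenvalues, then $x^*$ is attainable if and only if $q=0$, or $\operatorname{tr}(Y^\top HY)<0$ for some $Y$ with $Y^\top JY=-I_q$. In that case the infimum of the local convergence factor is explicit (Theorem 3.2).
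3. If $J$ and $H$ are symmetric and $\Omega$ is also required to be symmetric, the same criterion holds with the negative trace replaced by negative definiteness of $Y^\top HY$ (Theorem 3.3).

If $\Omega$ is unrestricted, as in [18], then $\Omega=-BD$ works locally whenever $J$ is nonsingular. The results thus describe exactly what semi-definiteness costs at such a solution.

The closest earlier results come from matrix stability theory. For negative definite symmetric $J$, criterion 2 amounts to the theorem on stabilization by rotation of Crauel, Damm and Ilchmann [5]. That a skew-symmetric term can replace an extreme eigenvalue by the mean eigenvalue is also known for Gaussian diffusions [7, 9]. Reduction to triangular form by congruence was used by Ballantine [1], whose work on products of positive definite matrices is close to the case $\det J>0$ of criterion 1. We also use the inertia argument of Ostrowski and Schneider [13] and the trace minimization principle of [8, 10]. To our knowledge, the classification for arbitrary pairs $(J,H)$, the optimal factor for indefinite $J$, and the consequences for GAVE are new.

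Section 2 recalls the IMN iteration method and reduces attainability to a matrix problem. Section 3 solves that problem. Section 4 gives examples, and Section 5 concludes.

**Notations.** For a real square matrix $M$, let $M_s=(M+M^\top)/2$, and let $\rho(M)$ be its spectral radius. As in [2], definiteness does not presuppose symmetry. Thus $M\succeq N$ ($M\succ N$) means that $(M-N)_s$ is positive semi-definite (positive definite). A matrix is positive stable if all its eigenvalues have positive real parts. The symbol $\|\cdot\|$ denotes the 2-norm, and $\mathbf 1$ is the vector of ones.

## 2 Inexact modified Newton-type iteration method

We call $\Omega\in\mathbb R^{n\times n}$ *admissible* if $\Omega\succeq0$ and $A+\Omega$ is nonsingular.

**Algorithm 2.1** ([17]). *(The IMN iteration method)* Choose $x^0\in\mathbb R^n$, a tolerance $\theta\in[0,1)$ and an admissible $\Omega$. For $k=0,1,2,\dots$, take any $x^{k+1}$ with

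$$\|(A+\Omega)(x^{k+1}-x^k)+F(x^k)\|\le\theta\|F(x^k)\|.\tag{2.1}$$

For $\theta=0$ this is the MN iteration method, whose steps we call exact.

**Theorem 2.1** ([17]). *If GAVE (1.1) is solvable and*

$$\|(A+\Omega)^{-1}\|\big[\theta(\|A+\Omega\|+\|B\|+\|\Omega\|)+\|B\|+\|\Omega\|\big]<1,$$

*then Algorithm 2.1 converges linearly to a solution from every starting point.*

This hypothesis gives $\sigma_{\min}(A)\ge\sigma_{\min}(A+\Omega)-\|\Omega\|>\|B\|$. It therefore applies only when the Picard iteration already converges. To see what else $\Omega$ can achieve, we use a local notion.

**Definition 2.1.** A solution $x^*$ of GAVE (1.1) is *nondegenerate* if it has no zero component. It is *attainable with* an admissible $\Omega$ if, for some $\theta>0$, every sequence of Algorithm 2.1 that starts sufficiently near $x^*$ converges to $x^*$. It is *attainable* if this holds for some admissible $\Omega$.

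For almost every $b$ all solutions are nondegenerate, because the Lipschitz map $x\mapsto Ax-B|x|$ sends the coordinate hyperplanes to a null set.

From now on, $x^*$ is a nondegenerate solution and $J,H$ are given by (1.3). In the orthant containing $x^*$ we have $F(x)=J(x-x^*)$. An exact step from that orthant multiplies the error by

$$T_\Omega=I-(A+\Omega)^{-1}J.$$

We call $\rho(T_\Omega)$ the *local convergence factor*.

**Lemma 2.1.** *For $\Omega\succeq0$, the following statements are equivalent.*

*(i) $\Omega$ is admissible and $x^*$ is attainable with $\Omega$.*

*(ii) $\Omega$ is admissible and $\rho(T_\Omega)<1$.*

*(iii) $J$ is nonsingular and $X=J^{-1}(H+2\Omega)$ is positive stable.*

*When they hold, $T_\Omega=(X+I)^{-1}(X-I)$.*

**Proof.** If $J$ is singular, then $T_\Omega$ has the eigenvalue $1$ whenever it is defined. If $J$ is nonsingular, then $2(A+\Omega)=J(X+I)$. In this case $\Omega$ is admissible exactly when $-1$ is not an eigenvalue of $X$, and the formula for $T_\Omega$ follows. Since $|\lambda-1|<|\lambda+1|$ if and only if $\operatorname{Re}\lambda>0$, statements (ii) and (iii) are equivalent.

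Assume (ii), and choose a vector norm $\|\cdot\|_*$ with $\|T_\Omega\|_*<1$. Put $e^k=x^k-x^*$. For $x^k$ near $x^*$, (2.1) gives

$$e^{k+1}=T_\Omega e^k+(A+\Omega)^{-1}r^k,\qquad\|r^k\|\le\theta\|Je^k\|.$$

Hence $\|e^{k+1}\|_*\le(\|T_\Omega\|_*+c\theta)\|e^k\|_*$ for a constant $c$. Taking $\theta$ small proves (i).

Finally, let $\Omega$ be admissible with $\rho(T_\Omega)\ge1$, and let $\theta>0$. The subspace $E=\{e:T_\Omega^je\to0\}$ is proper, and $T_\Omega e\in E$ if and only if $e\in E$. Start at any $x^0\notin x^*+E$, and take the exact step whenever its result lies outside $x^*+E$. When it does not, we have $F(x^k)\ne0$. The points allowed by (2.1) then fill a solid ellipsoid, and we choose one outside $x^*+E$.

If this sequence converged to $x^*$, it would eventually stay in the orthant of $x^*$. All later steps would be exact, which forces $e^k\in E$, a contradiction. Thus (i) fails. ∎

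**Remark 2.1.** Suppose that $\rho(T_\Omega)\ge1$ and that $\Omega+B\Delta$ is nonsingular for all diagonal $\Delta$ with entries $\pm1$. Then the exact MN iteration converges to $x^*$ only from a null set of starting points. Indeed, a sequence converging to $x^*$ must enter $x^*+E$. The MN map is affine and invertible on each orthant, so preimages of null sets are null. For $\Omega=\omega I$, the nonsingularity assumption excludes only finitely many $\omega$.

## 3 Convergence analysis

Lemma 2.1 leads to the following matrix problem.

**Definition 3.1.** A pair $(J,H)$ of real square matrices is *stabilizable* if $J$ is nonsingular and $J^{-1}W$ is positive stable for some $W\succeq H$.

Thus $x^*$ is attainable if and only if $(J,H)$ is stabilizable, with $\Omega=(W-H)/2$. A simultaneous congruence of $J,H,W$ preserves the relation $W\succeq H$ and changes $J^{-1}W$ by a similarity. We may therefore change bases by congruence.

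We use three known facts.

- **(F1)** If $M\succeq0$, then $\det M\ge0$, since all real eigenvalues of $M$ are nonnegative.
- **(F2)** (Yuan [19].) If $P,Q$ are symmetric and $\max\{u^\top Pu,u^\top Qu\}\ge0$ for all $u$, then $(1-t)P+tQ\succeq0$ for some $t\in[0,1]$.
- **(F3)** (Finsler [6]; see also [12].) Let $P,Q$ be symmetric, with $Q$ indefinite. If $u^\top Pu\ge0$ whenever $u^\top Qu=0$, then $P-tQ\succeq0$ for some real $t$.

**Lemma 3.1.** *If $\det((1-t)J+tW)<0$ for all $t\in[0,1]$, then some $u$ satisfies $u^\top Ju<0$ and $u^\top Wu<0$. In particular, such a $u$ exists if $\det J<0$ and $J^{-1}W$ is positive stable.*

**Proof.** If there is no such $u$, then (F2), applied to $J_s$ and $W_s$, gives $(1-t)J+tW\succeq0$ for some $t\in[0,1]$. This contradicts (F1). For the last assertion, the matrix $(1-t)I+tJ^{-1}W$ is positive stable and so has positive determinant. ∎

The next lemma splits a pair into two smaller pairs.

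**Lemma 3.2.** *Let $J$ be nonsingular and $1\le m<n$. Let $U\in\mathbb R^{n\times m}$ have full column rank, and let the columns of $V$ be a basis of the orthogonal complement of the range of $JU$. Put*

$$J_1=U^\top JU,\quad H_1=U^\top HU,\quad J_2=V^\top JV,\quad H_2=V^\top HV.$$

*(a) If $J_1$ is nonsingular, then $\det J_1\det J_2$ has the sign of $\det J$.*

*(b) If $(J_1,H_1)$ and $(J_2,H_2)$ are stabilizable, then so is $(J,H)$.*

*(c) If $J$ is nonsymmetric and $n-m\ge2$, then $J_2$ is nonsymmetric for all $U$ in a dense open set.*

**Proof.** Let $J_1$ be nonsingular. If $Ua=Vc$, then $a^\top J_1=c^\top V^\top JU=0$, so $a=0$ and $c=0$. Hence $(U,V)$ is nonsingular. In this basis,

$$J=\begin{pmatrix}J_1&*\\0&J_2\end{pmatrix},\qquad H=\begin{pmatrix}H_1&H_{12}\\H_{21}&H_2\end{pmatrix},$$

which proves (a).

Given $W_i\succeq H_i$ with $J_i^{-1}W_i$ positive stable, set

$$W=\begin{pmatrix}W_1&H_{12}+H_{21}^\top\\0&W_2\end{pmatrix}.$$

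Then $(W-H)_s$ is block diagonal and positive semi-definite. The matrix $J^{-1}W$ is block triangular with diagonal blocks $J_i^{-1}W_i$. This proves (b).

For (c), put $K=J-J^\top$, and let $P(U)$ be the orthogonal projector onto the range of $V$. The matrix $P(U)KP(U)$ is a rational function of $U$, and it is nonzero exactly when $J_2$ is nonsymmetric. Choose $y,z$ with $y^\top Kz\ne0$. Since $m\le n-2$, there is a $U$ of full rank for which the columns of $JU$ are orthogonal to $y$ and $z$. The rational function is nonzero at this $U$, hence on a dense open set. ∎

Now let $J$ be symmetric and nonsingular, with $p$ positive and $q$ negative eigenvalues. For $W\in\mathbb R^{n\times n}$, define

$$\begin{aligned}\alpha(W)&=\inf\Big\{\tfrac1p\operatorname{tr}(Y^\top WY):\ Y\in\mathbb R^{n\times p},\ Y^\top JY=I_p\Big\},\\ \beta(W)&=\sup\Big\{-\tfrac1q\operatorname{tr}(Y^\top WY):\ Y\in\mathbb R^{n\times q},\ Y^\top JY=-I_q\Big\}.\end{aligned}\tag{3.1}$$

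We set $\alpha=-\infty$ if $p=0$, and $\beta=+\infty$ if $q=0$. By definition,

$$W\succeq H\quad\Longrightarrow\quad\alpha(W)\ge\alpha(H)\ \text{ and }\ \beta(W)\le\beta(H).\tag{3.2}$$

Parts (a) and (b) of the next lemma are the trace minimization principle [8, 10]. We include a proof for completeness.

**Lemma 3.3.** *Let $J$ be symmetric and nonsingular, and let $W\in\mathbb R^{n\times n}$.*

*(a) If $W-tJ\succeq0$ for no real $t$, then $\alpha(W)=-\infty$ and $\beta(W)=+\infty$.*

*(b) Otherwise the eigenvalues $\nu_1\le\dots\le\nu_n$ of $J^{-1}W_s$ are real, and*

$$\beta(W)=\frac1q\sum_{i\le q}\nu_i\quad(q\ge1),\qquad\alpha(W)=\frac1p\sum_{i>q}\nu_i\quad(p\ge1).$$

*(c) In both cases, $J^{-1}W$ has an eigenvalue with real part at most $\beta(W)$ and an eigenvalue with real part at least $\alpha(W)$.*

**Proof.** In case (a), $J$ is indefinite, and (F3) gives a vector $v$ with $v^\top Jv=0$ and $v^\top Wv<0$. Choose a basis in which $J=\operatorname{diag}(I_p,-I_q)$. After an orthogonal change within each block and a scaling of $v$, we may assume that $v=e_1+e_n$, where $e_i$ denotes the $i$-th basis vector. Replace $e_1$ and $e_n$ by

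$$(\cosh\tau)e_1+(\sinh\tau)e_n\quad\text{and}\quad(\sinh\tau)e_1+(\cosh\tau)e_n.$$

This preserves the form of $J$. Both vectors equal $\frac12e^\tau v+O(e^{-\tau})$, so both traces in (3.1) tend to $-\infty$ as $\tau\to\infty$. This proves (a), and (c) is trivial in this case.

Now suppose that $W-tJ\succeq0$. Subtracting $tJ$ from $W$ shifts $\alpha$, $\beta$ and all the eigenvalues in question by $-t$. Moreover, interchanging two infima shows that $\alpha(W+\varepsilon I)\to\alpha(W)$ and $\beta(W+\varepsilon I)\to\beta(W)$ as $\varepsilon\downarrow0$. By continuity of eigenvalues, it suffices to prove (b) and (c) for $W\succ0$.

For (b), choose a basis in which

$$J=\operatorname{diag}(I_p,-I_q),\qquad W_s=\operatorname{diag}(R_1,R_2),$$

with positive diagonal $R_1,R_2$. Let $Y^\top JY=-I_q$, and split $Y$ into row blocks $Y_1,Y_2$. Then $Y_2^\top Y_2=I_q+Y_1^\top Y_1$. Since $Y_2$ is square, it follows that $Y_2Y_2^\top\succeq I_q$. Hence

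$$\operatorname{tr}(Y^\top WY)\ge\operatorname{tr}(R_2Y_2Y_2^\top)\ge\operatorname{tr}R_2,$$

with equality for $Y_1=0$, $Y_2=I_q$. This is the formula for $\beta$. The proof for $\alpha$ is the same with the blocks exchanged.

For (c), put $X=J^{-1}W$. Along a nonzero solution of $y'=Xy$,

$$(y^\top Jy)'=2y^\top Wy>0.$$

No such solution is constant or periodic, so $X$ has no eigenvalue on the imaginary axis. Let $E_-$ and $E_+$ be its real invariant subspaces for the left and right half-planes. Solutions in $E_-$ tend to zero in forward time, so $J$ is negative definite on $E_-$. Reversing time shows that $J$ is positive definite on $E_+$. The dimensions add up to $n$, so $\dim E_-=q$ and $\dim E_+=p$.

If $q\ge1$, take a basis $Y$ of $E_-$ with $Y^\top JY=-I_q$, and write $XY=YZ$. Then $Y^\top WY=-Z$, and hence $\frac1q\operatorname{tr}Z\le\beta(W)$. Some eigenvalue of $Z$, and thus of $X$, has real part at most $\beta(W)$. Using $E_+$ gives the assertion for $\alpha(W)$. ∎

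We can now prove the main results.

**Theorem 3.1.** *Let $x^*$ be a nondegenerate solution of GAVE (1.1), and let $J$ be nonsingular and nonsymmetric. Then $x^*$ is attainable if and only if $\det J>0$ or there is a vector $u$ with*

$$u^\top Ju<0\quad\text{and}\quad u^\top Hu<0.\tag{3.3}$$

**Proof.** *Necessity.* Suppose that $\det J<0$, $W\succeq H$, and $J^{-1}W$ is positive stable. The vector given by Lemma 3.1 satisfies (3.3), since $u^\top Hu\le u^\top Wu$.

*Sufficiency when $\det J>0$.* We show by induction on $n$ that $(J,H)$ is stabilizable for every $H$, provided that $\det J>0$ and that either $n=1$ or $J$ is nonsymmetric.

For $n=1$, take $W>\max\{H,0\}$. For $n=2$, take

$$W=\begin{pmatrix}\sigma&\tau\\-\tau&\sigma\end{pmatrix},\qquad\sigma>\|H\|.$$

Then $W\succeq H$ and $\det(J^{-1}W)>0$. Since $J^{-1}$ is nonsymmetric, $\operatorname{tr}(J^{-1}W)$ is a nonconstant affine function of $\tau$. Choosing $\tau$ so that this trace is positive makes $J^{-1}W$ positive stable.

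Let $n\ge3$, and suppose first that $u^\top Ju>0$ for some $u$. Apply Lemma 3.2 with $U=u$. After a small perturbation of $u$, we have $J_1>0$, and $J_2$ is nonsymmetric with $\det J_2>0$. The induction hypothesis and Lemma 3.2(b) finish this case.

If there is no such $u$, then $-J\succeq0$. By (F1), $n$ is even, so $n\ge4$. Choose $U=(y,z)$ with $\delta=y^\top(J-J^\top)z\ne0$. By Lemma 3.2(c), we may also assume that $J_2$ is nonsymmetric. The $2\times2$ matrix $J_1$ is nonsymmetric, and its symmetric part is negative semi-definite. Therefore

$$\det J_1=\det\big((J_1)_s\big)+\delta^2/4>0.$$

It follows that $\det J_2>0$. The induction hypothesis and Lemma 3.2(b) apply again.

*Sufficiency when $\det J<0$.* Apply Lemma 3.2 with $U=u$ from (3.3). The scalars $J_1$ and $H_1$ are negative, so $(J_1,H_1)$ is stabilizable with $W_1=H_1$. Also $\det J_2>0$. If $n=2$, then $J_2$ is a scalar. If $n\ge3$, a small perturbation of $u$ preserves (3.3) and makes $J_2$ nonsymmetric. In both cases $(J_2,H_2)$ is stabilizable by the previous part, and so is $(J,H)$. ∎

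For symmetric $J$ the criterion is different, and the best convergence factor can be determined as well.

**Theorem 3.2.** *Let $x^*$ be a nondegenerate solution of GAVE (1.1), and let $J$ be nonsingular and symmetric. Then $x^*$ is attainable if and only if $\beta(H)>0$. In that case*

$$\inf_{\Omega\ \mathrm{admissible}}\rho(T_\Omega)=\frac{\kappa-1}{\kappa+1},\qquad\kappa=\max\Big\{1,\ \alpha(H),\ \frac1{\beta(H)}\Big\},\tag{3.4}$$

*where $1/\infty=0$, and $\alpha(H),\beta(H)$ are given by Lemma 3.3.*

**Proof.** Suppose that $r=\rho(T_\Omega)<1$, and put $\ell=(1+r)/(1-r)$. By Lemma 2.1, every eigenvalue $\lambda$ of $J^{-1}(H+2\Omega)$ satisfies $|\lambda-1|\le r|\lambda+1|$. This inequality describes the disc with diameter $[1/\ell,\ell]$. Lemma 3.3(c) and (3.2) give

$$\beta(H)\ge1/\ell>0,\qquad\alpha(H)\le\ell.$$

Thus $\ell\ge\kappa$. This proves necessity and the lower bound in (3.4).

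Conversely, let $\beta(H)>0$ and fix $\ell>\kappa$. Consider the bases $(Y_+,Y_-)$ in which $J=\operatorname{diag}(I_p,-I_q)$, and put

$$a=\tfrac1p\operatorname{tr}(Y_+^\top HY_+),\qquad c=-\tfrac1q\operatorname{tr}(Y_-^\top HY_-).$$

Here and below, quantities belonging to an empty block are omitted. Every matrix $Y$ in (3.1) can be completed to such a basis, and

$$pa+qc=\operatorname{tr}(J^{-1}H)$$

does not depend on the basis. A sequence of bases with $a\to\alpha(H)$ therefore also has $c\to\beta(H)$. Hence we can choose a basis with $a<\ell$ and $c>1/\ell$.

Every real square matrix is orthogonally similar to one with constant diagonal. To see this, choose a unit vector at which its quadratic form equals the mean diagonal entry, and continue on the orthogonal complement. Applying this within each block, we may assume that the first $p$ diagonal entries of $H$ equal $a$ and the last $q$ equal $-c$.

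In this basis, define an upper triangular matrix $W$ by

$$w_{ij}=h_{ij}+h_{ji}\quad(i<j),\qquad w_{ii}=\begin{cases}\max\{a,1\},&i\le p,\\-\min\{c,1\},&i>p.\end{cases}$$

Then $(W-H)_s$ is diagonal and nonnegative. The eigenvalues of $J^{-1}W$ are $\max\{a,1\}$ and $\min\{c,1\}$, and they lie in $(1/\ell,\ell)$. Return to the original basis and put $\Omega=(W-H)/2$. By Lemma 2.1, $\Omega$ is admissible and $\rho(T_\Omega)<(\ell-1)/(\ell+1)$. Letting $\ell\downarrow\kappa$ completes the proof. ∎

The matrices $\Omega$ constructed above are usually nonsymmetric. The next theorem treats symmetric $\Omega$ for symmetric $J$ and $H$. This includes every AVE with symmetric $A$.

**Theorem 3.3.** *Let $x^*$ be a nondegenerate solution of GAVE (1.1). Let $J$ and $H$ be symmetric, and let $J$ be nonsingular with $q$ negative eigenvalues. Then $x^*$ is attainable with a symmetric $\Omega$ if and only if $q=0$, or $J$ and $H$ are both negative definite on a common subspace of dimension $q$.*

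**Proof.** If $q=0$, take $W=\sigma J$ with $\sigma$ large. Assume from now on that $q\ge1$.

Given a common subspace, choose a basis in which $J=\operatorname{diag}(I_p,-I_q)$ and whose last $q$ vectors span that subspace. The corresponding block $H_{22}$ is negative definite. For large $\sigma$, the symmetric matrix $W=\operatorname{diag}(\sigma I_p,H_{22}/2)$ satisfies $W\succeq H$, and $J^{-1}W$ is positive stable.

Conversely, let $W\succeq H$ be symmetric with $J^{-1}W$ positive stable. The symmetric matrices $W'\succ W$ with $J^{-1}W'$ positive stable form a nonempty open set. The discriminant of the characteristic polynomial of $J^{-1}W'$ is a nonzero polynomial on the symmetric matrices, as one sees by diagonalizing $J$. We may thus assume that $J^{-1}W$ has simple eigenvalues.

If $Wy=\lambda Jy$ and $Wz=\mu Jz$ with $\lambda\ne\mu$, symmetry gives $z^\top Jy=z^\top Wy=0$. Hence $\mathbb R^n$ splits into invariant lines and planes that are mutually orthogonal for both forms. The planes correspond to the nonreal eigenvalue pairs.

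On each line, $J$ and $W$ have the same sign. On each plane, $J$ is nonsingular and indefinite, since a definite restriction would give real eigenvalues. Lemma 3.1 supplies a vector in that plane on which both forms are negative.

Take these vectors together with the lines on which $J$ is negative. They span a subspace of dimension $q$ on which $J$ and $W$, and hence $H$, are negative definite. ∎

The criteria simplify under a semi-definiteness assumption.

**Corollary 3.1.** *Let $x^*$ be a nondegenerate solution, and suppose that $A\succeq0$ or $H\succeq0$. Then $x^*$ is attainable if and only if $J$ is symmetric positive definite, or $J$ is nonsymmetric with $\det J>0$.*

**Proof.** Since $J+H=2A$, either assumption shows that $u^\top Ju<0$ implies $u^\top Hu\ge0$. Thus (3.3) fails, and $\beta(H)\le0$ whenever $J$ is symmetric and nonsingular with $q\ge1$. Apply Lemma 2.1 and Theorems 3.1 and 3.2. ∎

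Unique solvability removes most of the obstructions.

**Corollary 3.2.** *Suppose that GAVE (1.1) is uniquely solvable for every $b$. If a nondegenerate solution is not attainable, then $J$ is symmetric, $H$ is nonsymmetric, and $2\le q\le n-1$. In particular, every nondegenerate solution is attainable if $B$ is diagonal or $n\le2$.*

**Proof.** By (1.2), the determinants of all the matrices $A+B\Delta$ have the same sign. These matrices include $(1-t)J+tH$ for $t\in[0,1]$. If the sign is negative, Lemma 3.1 gives (3.3). Theorem 3.1 therefore settles the case of nonsymmetric $J$.

Let $J$ be symmetric. If $q=0$, then $\beta(H)=\infty$. If $q=1$, then $\det J<0$, and (3.3) gives $\beta(H)>0$.

If $q=n$, then $\beta(H)=\frac1n\operatorname{tr}(J^{-1}H)$. By Cramer's rule, each diagonal entry of $J^{-1}H$ is a ratio of two of the determinants above. Thus $\beta(H)>0$.

Finally, let $H$ be symmetric too. Since $(1-t)J+tH$ is nonsingular on $[0,1]$, all real eigenvalues of $J^{-1}H$ are positive. Lemma 3.3(a) or (b) gives $\beta(H)>0$.

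For the last assertion, note that $H-J=2BD$ is symmetric when $B$ is diagonal. ∎

**Remark 3.1.** Attainability is sensitive to symmetry. Let $J$ be symmetric and nonsingular, with $q$ even and $\beta(H)<0$. Then $x^*$ is not attainable. By Theorem 3.1, every sufficiently small nonsymmetric perturbation of $A$, with $b$ adjusted to keep $x^*$, makes it attainable. However, the required matrices $\Omega$ become unbounded as the perturbation vanishes. Otherwise a limit $\Omega\succeq0$ would place the spectrum of $J^{-1}(H+2\Omega)$ in the closed right half-plane, contrary to Lemma 3.3(c) and (3.2).

## 4 Examples

We use the following test for unique solvability. With $x_\pm=(|x|\pm x)/2$ and $A-B$ nonsingular, GAVE (1.1) is the LCP

$$x_+=Nx_-+(A-B)^{-1}b,\qquad N=(A-B)^{-1}(A+B).$$

It has a unique solution for every $b$ if and only if all principal minors of $N$ are positive [4, Theorem 3.3.7]. Below, $\Pi$ is the $3\times3$ circulant matrix with first row $(0,1,0)$.

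**Example 4.1** (Every admissible $\Omega$ fails). Let

$$A=\begin{pmatrix}3&2&5\\5&3&2\\2&5&3\end{pmatrix},\qquad B=\begin{pmatrix}3&0&3\\3&3&0\\0&3&3\end{pmatrix},\qquad b=4\cdot\mathbf 1.$$

Then $N=I+3\Pi$, whose principal minors of orders one, two and three are $1$, $1$ and $28$. The equation is uniquely solvable for every right-hand side, and here $x^*=\mathbf 1$. We have

$$J=2(\mathbf 1\mathbf 1^\top-I),\qquad H_s=I+5\cdot\mathbf 1\mathbf 1^\top\succ0.$$

The matrix $J$ is symmetric with eigenvalues $4,-2,-2$. By Corollary 3.1, $x^*$ is not attainable with any admissible $\Omega$. Under the nonsingularity assumption of Remark 2.1, the exact MN iteration fails to converge from almost every starting point.

This example also shows that the range $2\le q\le n-1$ in Corollary 3.2 is exact. The eigenvalues of $J^{-1}H_s$ are $-\frac12,-\frac12,4$. Append $n-q-1$ scalar equations with $(J,H)=(1,1)$ and $q-2$ scalar equations with $(J,H)=(-1,-1/q)$, each having the solution $1$. The enlarged system remains uniquely solvable for every right-hand side, and $H-J\succeq0$. Lemma 3.3(b) gives

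$$q\,\beta(H)=-1+\frac{q-2}{q}<0,$$

so its solution is not attainable.

**Example 4.2** (An AVE that needs a nonsymmetric $\Omega$). Let

$$N=\tfrac1{100}I+\tfrac12\Pi,\qquad A=I-2(I-N)^{-1},\qquad B=I,\qquad b=(A-I)\mathbf 1.$$

Then $(A-B)^{-1}(A+B)=N$ has positive principal minors. By Corollary 3.2, the unique solution $x^*=\mathbf 1$ is attainable.

Suppose that it is attainable with a symmetric $\Omega$. By Lemma 2.1, $X=N-(I-N)\Omega$ is positive stable. Since $I-N\succeq0.49I$,

$$0<\operatorname{tr}X\le0.03-0.49\operatorname{tr}\Omega.$$

Hence $\|\Omega\|<3/49$ and $\|X-N\|\le1.49\|\Omega\|<0.1$.

The matrix $N$ is normal, with eigenvalues $0.51$ and $-0.24\pm i\sqrt3/4$. The discs of radius $0.1$ about them are disjoint. By the Bauer–Fike theorem and continuity, each disc contains an eigenvalue of $X$. Two of the discs lie in the left half-plane, a contradiction.

**Example 4.3** ([17, Example 4.2]). Let $\hat M$ be the five-point Laplacian with diagonal entries $4$ on an $m\times m$ grid, where $m\ge4$. Put

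$$M=\hat M+\mu I,\qquad A=M+I,\qquad B=M-I,\qquad b=-1.2M\mathbf 1.$$

The prescribed solution is $x^*=-0.6\cdot\mathbf 1$, for which $J=2M$ and $H=2I$. By Corollary 3.1, it is attainable if and only if $M\succ0$. We have

$$\lambda_{\min}(\hat M)=4-4\cos\frac{\pi}{m+1}<1.$$

Thus, for the values $\mu=-1$ and $\mu=-4$ tested in [17], no admissible $\Omega$ makes the prescribed solution attainable.

Other solutions can be attainable. For $\mu=-4$ we have $b>0$, and $b/2$ is a solution with Jacobian $2I$. At this solution $T_{\omega I}=I-2(M+(1+\omega)I)^{-1}$, which has spectral radius less than $1$ for all $\omega\ge4$. This range contains the value $\omega=4.2$ used in [17].

**Example 4.4** (The optimal factor). Let $B=I$, let $A$ be symmetric with $\lambda_{\min}(A)>1$, and let $x^*>0$, as in [17, Example 4.1]. Then $J=A-I\succ0$ and $H=A+I$. Theorem 3.2 gives

$$\inf_\Omega\rho(T_\Omega)=\frac{\tau}{1+\tau},\qquad\tau=\frac1n\operatorname{tr}\big((A-I)^{-1}\big).$$

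A symmetric $\Omega\succeq0$ cannot decrease the largest eigenvalue of $J^{-1}(H+2\Omega)$. Among symmetric choices, $\Omega=0$ is therefore optimal, with factor $1/\lambda_{\min}(A)$.

For instance, take $A=I+\hat M$ and $n=m^2$. The eigenvalues of $\hat M$ are of order $(i^2+j^2)/m^2$ for $1\le i,j\le m$, so $\tau=\Theta(\log n)$. The best factor is $1-\Theta(1/n)$ for symmetric $\Omega$, and $1-\Theta(1/\log n)$ for general admissible $\Omega$. These are asymptotic factors, and they do not account for transient growth or the cost of a step.

## 5 Conclusions

We have characterized the nondegenerate solutions of GAVE (1.1) at which some positive semi-definite $\Omega$ makes the IMN iteration locally convergent for a small positive tolerance. For a symmetric Jacobian we have also determined the infimum of the local convergence factor. Unique solvability for all right-hand sides guarantees attainability of nondegenerate solutions for AVE, but not for GAVE in any dimension $n\ge3$.

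The positive results are local, and the constructed $\Omega$ depends on the signs of the solution. We have not treated degenerate solutions, the optimal factor for nonsymmetric $J$, or the general criterion for symmetric $\Omega$ when $J$ or $H$ is nonsymmetric.

## References

[1] C.S. Ballantine. Products of positive definite matrices. III, *J. Algebra*, 10: 174–182, 1968.

[2] C. Chen, D. Yu, D. Han. An inexact Douglas-Rachford splitting method for solving absolute value equations, arXiv:2103.09398, 2021.

[3] J. Chen, Q. Zhang, D. Han, J. Xie. Randomized iterative methods with Polyak step-size for solving generalized absolute value equations, arXiv:2608.00952, 2026.

[4] R.W. Cottle, J.-S. Pang, R.E. Stone. *The Linear Complementarity Problem*, Academic Press, 1992.

[5] H. Crauel, T. Damm, A. Ilchmann. Stabilization of linear systems by rotation, *J. Differential Equations*, 234: 412–438, 2007.

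[6] P. Finsler. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, *Comment. Math. Helv.*, 9: 188–192, 1937.

[7] C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu. Accelerating Gaussian diffusions, *Ann. Appl. Probab.*, 3: 897–913, 1993.

[8] J. Kovač-Striko, K. Veselić. Trace minimization and definiteness of symmetric pencils, *Linear Algebra Appl.*, 216: 139–158, 1995.

[9] T. Lelièvre, F. Nier, G.A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, *J. Stat. Phys.*, 152: 237–274, 2013.

[10] X. Liang, R.-C. Li, Z. Bai. Trace minimization principles for positive semi-definite pencils, *Linear Algebra Appl.*, 438: 3085–3106, 2013.

[11] O.L. Mangasarian, R.R. Meyer. Absolute value equations, *Linear Algebra Appl.*, 419: 359–367, 2006.

[12] J.J. Moré. Generalizations of the trust region problem, *Optim. Methods Softw.*, 2: 189–209, 1993.

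[13] A. Ostrowski, H. Schneider. Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.*, 4: 72–84, 1962.

[14] J. Rohn, V. Hooshyarbakhsh, R. Farhadsefat. An iterative method for solving absolute value equations and sufficient conditions for unique solvability, *Optim. Lett.*, 8: 35–44, 2014.

[15] A. Wang, Y. Cao, J.-X. Chen. Modified Newton-type iteration methods for generalized absolute value equations, *J. Optim. Theory Appl.*, 181: 216–230, 2019.

[16] S.-L. Wu, S.-Q. Shen. On the unique solution of the generalized absolute value equation, arXiv:2005.03287, 2020.

[17] D. Yu, C. Chen, D. Han. A class of inexact modified Newton-type iteration methods for solving the generalized absolute value equations, preprint, March 2021.

[18] D. Yu, C. Chen, D. Han. An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation, arXiv:2103.10129, version of February 2022.

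[19] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization, *Math. Program.*, 47: 53–63, 1990.

[20] H.-Y. Zhou, S.-L. Wu, C.-X. Li. Newton-based matrix splitting method for generalized absolute value equation, *J. Comput. Appl. Math.*, 394: 113578, 2021.
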